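\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}

\title{Exact Stability Thresholds for Networks of Identical Linear and Bilinear Time-Delay Systems with Instantaneous and Delay-Dependent Averaging Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers finite networks of identical linear systems with discrete and distributed delays, whose full states are coupled by doubly stochastic impulses at arbitrary times. We determine the worst growth rate over all network sizes and impulse schedules. If the impulses use present states only, it equals the best rate $\lambda_K$ given by a frequency-domain inequality of Krasovskii type. If they may also use states delayed by $d>0$ and attenuated by $\rho\in(0,1]$, it equals $\max\{\lambda_R,(\ln\rho)/d\}$, where $\lambda_R$ is the best rate given by a Razumikhin norm. Pairwise gossip with any fixed gain in $(0,1]$ already approaches both values. Each of the two classical methods is therefore exact for one kind of impulse, and an arbitrarily small impulse delay changes which one applies. If every link is delayed and $\rho=1$, some network has an exponentially growing solution if and only if $\lambda_R>0$. For bilinear agents, with $\rho<1$ when delayed links are allowed, the sign of the relevant rate decides whether all networks are uniformly integral input-to-state stable, except at the critical value zero. Examples show that the gap between the two rates is unbounded.
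\end{abstract}

\begin{keyword}
Impulsive systems\sep time-delay\sep delay-dependent impulses\sep integral input-to-state stability\sep Lyapunov-Krasovskii functional\sep Razumikhin function\sep gossip.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Agents that communicate at isolated moments form an impulsive system. Each agent follows its own differential equation and, when a message arrives, moves its state toward the one received. Pairwise gossip \cite{Boyd} is the simplest protocol of this kind. Delays may occur in the dynamics of the agents and in the messages, and the communication times are often unknown. This leads to the stability of time-delay systems with delay-dependent impulses over arbitrary impulse sequences.

Integral input-to-state stability (iISS) was introduced in \cite{Sontag} and carried over to impulsive systems in \cite{HLT}. Two methods are commonly used when delays are present. One relies on Razumikhin functions (see, e.g., \cite{CZ,DKMN}). The other relies on a Krasovskii functional split into a function of the present state and a functional that does not react to jumps \cite{LLX}. The second method was developed for delay-dependent impulses in \cite{LZ,ZB} and by Zhang \cite{Zhang}, whose iISS criteria and bilinear model are the starting point of this paper. These criteria are sufficient conditions. They do not tell whether a system that fails them can really be destabilized, nor whether the allowance made for the impulse delay is needed. Necessary and sufficient conditions have been stated through abstract functionals on the whole state space, for hybrid systems with memory in \cite{WLR} and for linear impulsive systems on Banach spaces in \cite{BFP}. For delay-free impulsive switched systems, a Berger-Wang formula is given in \cite{CDHMS}. None of these results reduces the stability of a network to a test on one agent.

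We give such a reduction, with no loss, for identical linear agents coupled through their full states. Let $\lambda_K$ and $\lambda_R$ be the best exponential rates that a Krasovskii-type frequency inequality and a Razumikhin norm certify for a single agent (Definition \ref{def-rates}). We prove that the supremum of the growth rates over all finite networks and all doubly stochastic impulse schedules is
\[
\begin{cases}
\lambda_K, & \text{if all links are instantaneous},\\
\max\{\lambda_R,(\ln\rho)/d\}, & \text{if links with delay $d>0$ and attenuation $\rho\in(0,1]$ are also allowed}.
\end{cases}
\]
The upper bounds follow from familiar arguments. Our contribution is the lower bounds, which are approached by individual solutions under symmetric pairwise gossip. They show that averaging can destabilize agents that are stable for every value of their internal delay. They also show that a family of networks which is stable under all instantaneous schedules may contain unstable members for every $d>0$. The results concern the worst case: we impose no dwell time and do not bound the size of the destabilized network.

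The closest precedents known to us come from robust control. Scaled small-gain conditions are necessary against arbitrary time-varying operators, both in $\ell^2$ \cite{Megretski,Shamma} and in $\ell^\infty$ \cite{KP}, and our separation argument is in the spirit of \cite{Megretski,Shamma}. Here, however, the destabilizing perturbation must be assembled from gossip among finitely many agents. For this we use spherical designs \cite{SZ} and the principle of the counterflow heat exchanger \cite{MP}. Our construction of the Razumikhin norm is related to the invariant convex bodies of \cite{Protasov}.

Section \ref{Sec2} formulates the problem and gives two general lemmas. Section \ref{Sec3} proves the exact growth rates. Section \ref{Sec4} applies them to the iISS of bilinear networks, Section \ref{Sec5} contains examples, and Section \ref{Sec6} concludes.

\section{Preliminaries}\label{Sec2}

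\subsection{Notation}

The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. For a square matrix $M$, $\spr M$ is its spectral radius and $\He M=M+M^*$. We write $\PC$ for the right continuous functions on $[-r,0]$ with left limits and finitely many jumps, $\|\phi\|_r$ for the supremum norm, and $x_t(s)=x(t+s)$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. The \emph{exponent} of a solution $x$ is $\limsup_{t\to\infty}t^{-1}\ln\|x(t)\|$.

\subsection{Problem Formulation}

An agent has its state in $\R^n$ and is described by
\begin{equation}\label{L}
L\phi=A\phi(0)+\sum_{l=1}^pA_l\phi(-r_l)+\int_{-r}^0B(s)\phi(s)\dd s,\qquad
G(z)=A+\sum_{l=1}^pA_le^{-zr_l}+\int_{-r}^0B(s)e^{zs}\dd s,
\end{equation}
where $0<r_1<\dots<r_p\le r$, the matrices are real and $B$ is piecewise continuous. A network of $N$ agents, with state $x=(x^1,\dots,x^N)$, is
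\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x^i(t)=Lx^i_t,\qquad t\ne t_k,\\[2pt]
x^i(t_k)=\sum_{j=1}^N\big(U^k_{ij}\,x^j(t_k^-)+\rho\,W^k_{ij}\,x^j(t_k-d)\big),\\[2pt]
x_0=\varphi\in\PC .
\end{array}\right.
\end{equation}
Here $0<\rho\le1$ and $0<d\le r$; the bound on $d$ is no restriction, since $r$ can be enlarged. Solutions are right continuous. A \emph{schedule} consists of times $0<t_1<t_2<\cdots$, finitely many in each bounded interval, and nonnegative matrices $U^k,W^k$ such that $U^k+W^k$ is doubly stochastic. It is \emph{instantaneous} if every $W^k$ is zero, and \emph{fully delayed} if every $U^k$ is diagonal.

Fix a gain $g\in(0,1]$ once and for all. A \emph{gossip impulse} involves two agents $i\ne j$ and has one of the forms
\begin{align}
\Delta x^i&=g\big(x^j(t^-)-x^i(t^-)\big), & \Delta x^j&=g\big(x^i(t^-)-x^j(t^-)\big),\label{gi}\\
\Delta x^i&=g\big(\rho x^j(t-d)-x^i(t^-)\big), & \Delta x^j&=g\big(\rho x^i(t-d)-x^j(t^-)\big),\label{gd}
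\end{align}
where $\Delta x=x(t)-x(t^-)$. Impulse \eqref{gi} is instantaneous and \eqref{gd} is fully delayed.

\begin{definition}\label{def-rates}
For $\lambda\in\R$, consider the following conditions on one agent.
\begin{itemize}
\item[$(K_\lambda)$] There is a real matrix $P\succ0$ such that $\He\big(PG(\lambda+\ii\omega)\big)\preceq2\lambda P$ for all $\omega\in\R$.
\item[$(R_\lambda)$] There is a norm $|\cdot|_*$ on $\R^n$ such that
\[
\lim_{h\to0^+}\frac{|\phi(0)+hL\phi|_*-1}{h}\le\lambda
\]
for all $\phi\in\PC$ with $|\phi(0)|_*=1$ and $|\phi(s)|_*\le e^{\lambda s}$ on $[-r,0]$.
\end{itemize}
The \emph{Krasovskii rate} $\lambda_K$ and the \emph{Razumikhin rate} $\lambda_R$ are the infima of the numbers $\lambda$ satisfying $(K_\lambda)$ and $(R_\lambda)$, respectively.
\end{definition}

If either condition holds at $\lambda$, then it holds at each $\lambda'>\lambda$ with a margin, namely with $\lambda$ kept on the right-hand side. For $(R_\lambda)$ this is because $e^{\lambda's}\le e^{\lambda s}$. For $(K_\lambda)$ it follows from the maximum principle for the bounded harmonic functions $\re v^*PG(z)v$ on $\re z\ge\lambda$.

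\subsection{Two General Lemmas}

Call $L$ \emph{irreducible} if no subspace of $\R^n$ other than $\{0\}$ and $\R^n$ is invariant under $A$, all $A_l$ and almost all $B(s)$. By analyticity and uniqueness of the Laplace transform, a subspace is invariant under these matrices as soon as its complexification is invariant under $G(z)$ for all $z$ in a line or half-line.

\begin{lemma}\label{lem-irr}
There is an irreducible $L'$ of the form \eqref{L} such that $\lambda_K(L')\ge\lambda_K(L)$ and, for every solution of a network of $L'$-agents, the network of $L$-agents with the same schedule has a solution with at least the same exponent. The same statement holds for $\lambda_R$.
\end{lemma}

\begin{proof}
If $L$ is reducible, it is block triangular in a suitable basis, with diagonal blocks $L'$ and $L''$. Both rates are invariant under a change of basis, and rescaling one block of coordinates makes the off-diagonal block arbitrarily small. Let $\lambda$ exceed the rates of both diagonal blocks. Their conditions then hold with a margin, which absorbs the off-diagonal block if we use $P=\mathrm{diag}(P',P'')$ or the maximum of the two norms. So the rate of $L$ is at most the larger rate of the blocks. A solution for the block acting on the invariant subspace is itself a solution for $L$, and a solution for the other block is a projection of one. Induction on $n$ completes the proof.
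\end{proof}

Since there is no dwell time, many gossip impulses can occur almost simultaneously. Identify an impulse with its pair $(U,W)$ and compose impulses with the delayed state held fixed:
\[
(U',W')\circ(U,W)=(U'U,\;U'W+W').
\]
Given a set of gossip impulses, a \emph{composite impulse} is an element of the closed convex hull of their finite compositions, including the identity. Composition is affine in each factor, so composite impulses are closed under composition.

Consider a $T$-periodic schedule of composite impulses, where $T\ge r$, with times $0<\tau_1<\dots<\tau_J\le T$ in the first period. Its \emph{period map} $\mathcal T:\varphi\mapsto x_T$ acts on the complex bounded Borel functions on $[-r,0]$ with the supremum norm. It is compact by the Arzel\`a-Ascoli theorem, applied between the jump times. Its nonzero eigenvalues are called \emph{multipliers}. We use two standard facts \cite{Kato}. A compact operator and its adjoint have the same nonzero eigenvalues. Also, if compact operators converge in norm, then each nonzero eigenvalue of the limit is a limit of their eigenvalues; we call this \emph{persistence}.

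\begin{lemma}\label{lem-real}
If a $T$-periodic composite schedule has a multiplier $z$, then some schedule of the underlying gossip impulses has a real solution with exponent at least $T^{-1}\ln|z|$.
\end{lemma}

\begin{proof}
Choose a bounded linear functional $\psi\ne0$ with $\psi\mathcal T=z\psi$. By dominated convergence and Gronwall's inequality, $\mathcal T$ turns bounded pointwise convergence into uniform convergence. Hence $\psi=z^{-1}\psi\mathcal T$ is continuous under bounded pointwise convergence. It does not vanish on the range of $\mathcal T$, whose elements are bounded pointwise limits of continuous functions. Thus $\psi(\varphi)\ne0$ for some real continuous $\varphi$.

Let $D=\{\tau_j-d:1\le j\le J\}\cap(-r,0]$, and call a real $\phi\in\PC$ \emph{regular} if it has no jump in $D$. We claim that, for regular $\phi$ and $\delta>0$, finitely many gossip impulses in $(0,T)$ lead from $\phi$ to a regular state $x_T$ with
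\begin{equation}\label{step}
|\psi(x_T)|\ge|z|\,|\psi(\phi)|-\delta .
\end{equation}
With $\psi$ fixed, $\psi(\mathcal T\phi)$ is continuous in the $J$ impulses and affine in each of them. We can therefore replace them, one at a time, by finite compositions of gossip impulses and lose at most $\delta/2$ in its modulus. Let $\bar x$ be the resulting solution. Now execute the factors of the $j$th composition at distinct times in the interval
\[
I_j=\big(\tau_j-(J-j+1)\varepsilon,\ \tau_j-(J-j)\varepsilon\big).
\]
The number of impulses does not depend on $\varepsilon$, so the solutions are uniformly bounded and the flow contributes $O(\varepsilon)$ on $I_j$. By induction on $j$ and Gronwall's inequality, they converge to $\bar x$ at every point of $[0,T]$ as $\varepsilon\to0$. Indeed, the delayed values read during $I_j$ tend to $\bar x(\tau_j-d)$. This follows from regularity if $\tau_j-d\le0$, from the fact that $I_j-d$ lies after $I_i$ if $\tau_j-d=\tau_i$, and from continuity otherwise. For small $\varepsilon$ the intervals $I_j$ also avoid the finite set $T+D$, so $x_T$ is regular. This proves the claim.

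Apply \eqref{step} in successive periods, starting from $\varphi$. If the errors are chosen small enough, then $|\psi(x_{kT})|\ge\frac12|z|^k|\psi(\varphi)|$ for all $k$.
\end{proof}

\section{Exact Growth Rates}\label{Sec3}

\subsection{Instantaneous Impulses}

In this subsection, composite impulses are built from \eqref{gi} alone. Replacing the states of two agents by their mean is a composite impulse. It is the limit of the powers of \eqref{gi} if $g<1$, and the midpoint of \eqref{gi} and the identity if $g=1$. Averaging over a group of agents is composite as well, being the limit of the powers of the mean of all pair averagings in the group. The next lemma is the counterflow principle (cf.\ \cite{MP}): repeated averaging can almost interchange two large groups.

\begin{lemma}\label{lem-flow}
Let $S$ be an $N\times N$ doubly stochastic matrix, and divide $N\nu$ agents into $N$ groups of size $\nu$. There is a composite impulse which preserves the set of states that are constant on each group and acts on the group values by a matrix $S_\nu$, where $S_\nu\to S$ as $\nu\to\infty$.
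\end{lemma}

\begin{proof}
By Birkhoff's theorem, $S$ is a convex combination of products of transpositions, so it suffices to treat a transposition of two groups. For $i=1,\dots,\nu$ in turn, average agent $i$ of the first group successively with agents $j=1,\dots,\nu$ of the second. Then average within each group. Constants and sums are preserved, so it is enough to start from the values $1$ and $0$ and show that the final mean of the first group tends to zero. The value $a_{ij}$ after meeting $(i,j)$ satisfies
\[
a_{ij}=\tfrac12(a_{i,j-1}+a_{i-1,j}),\qquad a_{i0}=1,\quad a_{0j}=0 .
\]
Hence $a_{i\nu}$ is the probability that a fair coin shows $\nu$ heads before $i$ tails. For each $\delta>0$, this tends to zero uniformly in $i\le(1-\delta)\nu$ by the law of large numbers.
\end{proof}

\begin{lemma}\label{lem-design}
Let $m\ge2$. There are numbers $\theta<1$ arbitrarily close to $1$, and for each of them vectors $u_1,\dots,u_N$ spanning $\R^m$, with the following property. For every real $m\times m$ matrix $R$ with $\|R\|\le1$, there is a doubly stochastic $S$ such that $\sum_jS_{ij}u_j=\theta Ru_i$ for all $i$.
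\end{lemma}

\begin{proof}
Let $\zeta$ be uniformly distributed on the unit sphere and let $q\ge1$ be an integer. By \cite{SZ}, there are finitely many unit vectors $u_j$ over which every polynomial $f$ of degree at most $q+1$ has mean $\mathbb Ef(\zeta)$. Applied to quadratic forms, this shows that they span $\R^m$. Put $\kappa(t)=(1+t)^q/\mathbb E(1+\zeta_1)^q$. For orthogonal $R$, the matrix $S_{ij}=N^{-1}\kappa(u_j^TRu_i)$ is doubly stochastic, and rotational symmetry gives
\[
\sum_jS_{ij}u_j=\mathbb E\big[\kappa(\zeta^TRu_i)\zeta\big]=\theta Ru_i,\qquad \theta=\mathbb E[\zeta_1\kappa(\zeta_1)].
\]
As $q\to\infty$, the weight $\kappa$ concentrates at $1$, so $\theta\to1$. By the singular value decomposition, every $R$ with $\|R\|\le1$ is a convex combination of orthogonal matrices, which gives the general case.
\end{proof}

\begin{theorem}\label{th1}
The supremum of the exponents of solutions of \eqref{sys}, over all $N$ and all instantaneous schedules, equals $\lambda_K$. More precisely:
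\begin{itemize}
\item[(a)] for each $\lambda>\lambda_K$ there is an $M$, independent of $N$ and of the instantaneous schedule, such that $\sum_i\|x^i(t)\|^2\le Me^{2\lambda t}\sum_i\|\varphi^i\|_r^2$ for $t\ge0$;
\item[(b)] for each $\lambda<\lambda_K$, some finite network with a schedule of gossip impulses \eqref{gi} has a solution with exponent greater than $\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $P$ from $(K_\lambda)$ and put $y^i(t)=e^{-\lambda t}x^i(t)$. Between impulses $\dot y^i=L^\lambda y^i_t$, where $L^\lambda$ has frequency response $G(\lambda+\ii\omega)-\lambda I$. The quantity $E=\sum_i(y^i)^TPy^i$ does not increase at an impulse, by convexity and double stochasticity. Fix $t$, and let $\tilde y^i$ equal $y^i$ on $[-r,t]$ and zero elsewhere. Plancherel's theorem gives $\int_\R\tilde y^i(s)^TPL^\lambda\tilde y^i_s\dd s\le0$. Therefore
\[
E(t)-E(0)\le2\sum_i\int_0^ty^i(s)^TPL^\lambda y^i_s\dd s\le-2\sum_i\int_{-r}^0\tilde y^i(s)^TPL^\lambda\tilde y^i_s\dd s\le c\sum_i\|\varphi^i\|_r^2,
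\]
where $c$ depends only on $L$, $P$ and $\lambda$.

(b) By Lemma \ref{lem-irr} we may assume that $L$ is irreducible. Fix $\mu\in(\lambda,\lambda_K)$ and put $H(\omega)=G(\mu+\ii\omega)-\mu I$.

\emph{Step 1: separation.} Consider the convex cone generated by the real symmetric matrices $\re\He(H(\omega)vv^*)$, where $\omega\in\mathbb Q$ and $v\in\mathbb C^n$. Suppose that it contains no positive definite matrix. Separating it from the open cone of positive definite matrices gives a real $P\succeq0$, $P\ne0$, with $\He(PH(\omega))\preceq0$ for all rational, and hence all real, $\omega$. If $Pv=0$, then $v^*\He(PH(\omega))v=0$, so $0=\He(PH(\omega))v=PH(\omega)v$. Thus $\ker P$ is invariant, and irreducibility gives $P\succ0$. This means that $(K_\mu)$ holds, a contradiction. Hence there are finitely many $\omega_k\in\mathbb Q$ and $v_k\in\mathbb C^n$ with
\[
Z=\sum_k\re\He\big(H(\omega_k)v_kv_k^*\big)\succ0 .
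\]

\emph{Step 2: a dissipative coupling with an explicit solution.} Let $C(t)$ be the real $n\times m$ matrix whose columns are the real and imaginary parts of the vectors $v_ke^{\ii\omega_kt}$. Form $Y(t)$ in the same way from the vectors $(H(\omega_k)-\ii\omega_kI)v_ke^{\ii\omega_kt}$. These matrices have a common period $T\ge r$. With $X(t)=e^{\mu t}C(t)$ we have
\[
LX_t-\dot X(t)=e^{\mu t}Y(t),\qquad YC^T+CY^T=Z .
\]
In particular, $C(t)$ has full row rank. Define
\[
C^+=C^T(CC^T)^{-1},\qquad \Omega=-C^+Y+(I-C^+C)(C^+Y)^T .
\]
Then $\Omega$ is smooth and $T$-periodic, $C\Omega=-Y$, and $\Omega+\Omega^T=-C^+Z(C^+)^T\preceq0$. So $X$ solves
\begin{equation}\label{cont}
\dot X(t)=LX_t+X(t)\Omega(t),
\end{equation}
and the compact period map of \eqref{cont} has the eigenvalue $e^{\mu T}$.

\emph{Step 3: passage to impulses.} Let $h=T/J$, $t_k=kh$ and $R_k=e^{h\Omega(t_k)}$, so that $\|R_k\|\le1$. Consider
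\begin{equation}\label{disc}
\dot X(t)=LX_t\quad(t\ne t_k),\qquad X(t_k)=\theta X(t_k^-)R_k .
\end{equation}
For $\theta=1$ and initial data in the unit ball, the solutions are bounded on $[0,T]$ uniformly in $J$, and the jump at $t_k$ equals $\int_{t_{k-1}}^{t_k}X\Omega\dd t+O(h^2)$. They therefore satisfy the integral form of \eqref{cont} up to $O(h)$. By Gronwall's inequality, the period maps converge in norm to that of \eqref{cont}. By persistence, we can fix $J$ so that \eqref{disc} has a multiplier of modulus greater than $e^{\lambda T}$ for all $\theta$ close to $1$.

\emph{Step 4: passage to gossip.} Take such a $\theta$ and vectors $u_i$ from Lemma \ref{lem-design}, and let $S^k$ correspond to $R_k$, periodically in $k$. If $X$ solves \eqref{disc}, then the functions $x^i=Xu_i$ solve \eqref{sys} with $U^k=S^k$ and $W^k=0$. The map $X\mapsto x$ is injective, so this network has the same multiplier. By Lemma \ref{lem-flow} and persistence, a periodic composite schedule on $N\nu$ agents has a multiplier of modulus greater than $e^{\lambda T}$ when $\nu$ is large. Lemma \ref{lem-real} completes the proof.
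\end{proof}

Theorem \ref{th1} also determines the reach of the functionals used in \cite{LLX,LZ,Zhang}. Call $V(t,\phi)=V_1(t,\phi(0))+V_2(t,\phi)$ a \emph{split functional of rate} $\mu$ if the following hold:
\begin{itemize}
\item $V_1$ is continuous, and $t\mapsto V_2(t,x_t)$ is continuous for every piecewise continuous $x$;
\item $\alpha_1(\|x\|)\le V_1(t,x)\le\alpha_2(\|x\|)$ and $0\le V_2(t,\phi)\le\alpha_3(\|\phi\|_r)$ for some $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$;
\item $\mathrm D^+V\le-\mu V$ along the solutions of $\dot x=Lx_t$.
\end{itemize}

\begin{corollary}\label{cor}
If $\lambda_K>0$, there is no split functional of any rate $\mu\ge0$. If $\lambda_K<0$, there is a time-invariant quadratic one of each rate $\mu\in(0,-2\lambda_K)$.
\end{corollary}

\begin{proof}
For $g=1$, impulse \eqref{gi} interchanges two present states and leaves $\sum_iV(t,x^i_t)$ unchanged. If $\mu\ge0$, all solutions of all such networks are then bounded, and Theorem \ref{th1}(b) gives $\lambda_K\le0$.

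For the second statement, choose $P$ satisfying $(K_{-\mu/2})$ with a margin, and put
\[
V_1(x)=x^TPx,\qquad V_2(\phi)=\sup_x\int_0^\infty e^{\mu t}\big(2x(t)^TPLx_t+\mu x(t)^TPx(t)\big)\dd t .
\]
The supremum is over all $x$ with $x=\phi$ on $[-r,0)$ and $y=e^{\mu t/2}x\in L^2(0,\infty)$. By Plancherel's theorem, the integral is a uniformly negative quadratic form in $y$ plus a bounded bilinear form in $(\phi,y)$. So $V_2$ is a bounded nonnegative quadratic form on $L^2(-r,0)$, and $V_2(x_t)$ is continuous in $t$. Restricting the supremum to functions that follow a solution up to time $t$ gives $e^{\mu t}V(x_t)\le V(x_0)$.
\end{proof}

\begin{remark}
For $\dot x=Ax+A_1x(t-r)$, the discrete Kalman-Yakubovich-Popov lemma \cite{Rantzer} shows that $\lambda_K<0$ is equivalent to the existence of $P,Q\succ0$ satisfying Krasovskii's classical inequality
\[
\begin{bmatrix}A^TP+PA+Q&PA_1\\A_1^TP&-Q\end{bmatrix}\prec0 .
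\]
This test is conservative for one agent. By Theorem \ref{th1}, it is necessary and sufficient for all instantaneous gossip networks to decay at a common exponential rate.
\end{remark}

\subsection{Delay-Dependent Impulses}

Instantaneous impulses only redistribute the present states, whereas a delayed state can be read any number of times. One favorable value can thus be copied to many agents. We describe what these copies can produce by the following construction.

Let $\Phi$ be the fundamental matrix of $\dot x=Lx_t$, with $\Phi(0)=I$ and $\Phi(t)=0$ for $t<0$. For matrix functions $X,Y$ and $\tau>0$, the \emph{graft} $X\oplus_\tau Y$ is the function $Z$ that equals $X$ before $\tau$, equals $Y(\tau)$ at $\tau$, and solves $\dot Z=LZ_t$ afterwards. Let $\mathcal X$ be the smallest class that contains $0$ and $\Phi$ and is closed under grafting.

\begin{lemma}\label{lem-graft}
If $L$ is irreducible and $\lambda<\lambda_R$, then $\sup\{e^{-\lambda T}\spr X(T):X\in\mathcal X,\ T>0\}=\infty$.
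\end{lemma}

\begin{proof}
Suppose that the supremum is finite. We show that $(R_\mu)$ holds for every $\mu>\lambda$, which is a contradiction.

\emph{Step 1: a bound on norms.} If $X,Y\in\mathcal X$ and $S>0$, then $t\mapsto X(t-S)Y(S)$ belongs to $\mathcal X$. For $X=\Phi$ it is $0\oplus_SY$, and the general case follows by induction on the number of grafts in $X$. Hence $\mathcal M=\{e^{-\lambda T}X(T):X\in\mathcal X,\ T>0\}$ is a semigroup with bounded traces. A subspace invariant under $\mathcal M$ is invariant under all $\Phi(t)$, hence under the Laplace transform $(zI-G(z))^{-1}$ and under $G(z)$ for large real $z$. It is therefore trivial.

We now use a standard argument (cf.\ \cite{RR}). In the algebra spanned by $\mathcal M$, the kernel of the form $\tr(MM')$ is an ideal consisting of nilpotent matrices. Their common null space is nonzero and invariant, so the ideal is zero. Thus the traces against a basis chosen from $\mathcal M$ are coordinates on the algebra, and they are bounded on $\mathcal M$. Consequently,
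\begin{equation}\label{bound}
\|X(t)\|+\|LX_t\|\le ce^{\lambda t}\qquad(X\in\mathcal X,\ t\ge0).
\end{equation}

\emph{Step 2: support functions.} For $v\in\{\pm e_1,\dots,\pm e_n\}$ and $\xi\in\R^n$, put
\[
h_v(t,\xi)=\sup_{X\in\mathcal X}\xi^TX(t)v .
\]
This function is nonnegative, sublinear in $\xi$, and zero for $t<0$. Let $t\ge0$ and $0\le\varepsilon\le1$. Every value $X(t)$ is taken by a member of $\mathcal X$ without later jumps. Conversely, induction on the number of grafts and \eqref{bound} show that every $X(t+\varepsilon)$ lies within $c'e^{\lambda t}\varepsilon$ of $Y(t)$ for some $Y\in\mathcal X$, with a fixed $c'$. Hence
\begin{equation}\label{lip}
|h_v(t+\varepsilon,\xi)-h_v(t,\xi)|\le c'e^{\lambda t}\varepsilon\|\xi\| .
\end{equation}

Write $L^\circ\phi=L\phi-A\phi(0)$ and
\[
H_v(t,\xi)=\sum_lh_v(t-r_l,A_l^T\xi)+\int_{-r}^0h_v(t+s,B(s)^T\xi)\dd s .
\]
Fix $\xi$, a time $t>0$ different from all $r_l$, and $\delta>0$. Take a fine grid in $[t-r,t)\cap(0,\infty)$ that contains every positive $t-r_l$. Starting from the zero function, graft successively at each grid point $\sigma$. If $\sigma=t-r_l$, use a member of $\mathcal X$ that almost attains $h_v(\sigma,A_l^T\xi)$. Otherwise, use one that almost attains $h_v(\sigma,B(\sigma-t)^T\xi)$. By \eqref{bound}, \eqref{lip} and the convergence of Riemann sums, we obtain $X\in\mathcal X$ with
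\[
\xi^T(L^\circ X_t)v\ge H_v(t,\xi)-\delta .
\]
For this $X$, and uniformly in $Y\in\mathcal X$,
\[
(X\oplus_tY)(t+\varepsilon)=(I+\varepsilon A)Y(t)+\varepsilon L^\circ X_t+o(\varepsilon).
\]
Taking the supremum over $Y$, and then letting $\varepsilon\to0$ and $\delta\to0$, gives
\begin{equation}\label{dini}
\liminf_{\varepsilon\to0^+}\frac{h_v(t+\varepsilon,\xi)-h_v(t,\xi+\varepsilon A^T\xi)}{\varepsilon}\ge H_v(t,\xi).
\end{equation}

\emph{Step 3: the norm.} Let $\mu>\lambda$ and $\hat h(\xi)=\sum_v\int_0^\infty e^{-\mu t}h_v(t,\xi)\dd t$. This is a norm: it is finite, sublinear and even, and it is positive for $\xi\ne0$ because $\Phi(t)\to I$ as $t\to0^+$. The quotient in \eqref{dini} is $O(e^{\lambda t})$, uniformly in $\varepsilon$. Multiply it by $e^{-\mu t}$, integrate and sum over $v$. Fatou's lemma and $h_v\ge0$ give
\begin{equation}\label{dual}
\liminf_{\varepsilon\to0^+}\frac{e^{\mu\varepsilon}\hat h(\xi)-\hat h(\xi+\varepsilon A^T\xi)}{\varepsilon}
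\ge\sum_le^{-\mu r_l}\hat h(A_l^T\xi)+\int_{-r}^0e^{\mu s}\hat h(B(s)^T\xi)\dd s .
\end{equation}
Let $|\cdot|_*$ be the dual norm of $\hat h$. Take $\phi$ with $|\phi(0)|_*=1$ and $|\phi(s)|_*\le e^{\mu s}$, and let $\xi$ be a subgradient of $|\cdot|_*$ at $\phi(0)$, that is, $\hat h(\xi)=\xi^T\phi(0)=1$. Since $\hat h(\xi+\varepsilon A^T\xi)\ge1+\varepsilon\xi^TA\phi(0)$, the left side of \eqref{dual} is at most $\mu-\xi^TA\phi(0)$. The right side is at least $\xi^TL^\circ\phi$. Thus $\xi^TL\phi\le\mu$. The directional derivative in $(R_\mu)$ is the maximum of $\xi^TL\phi$ over these subgradients, so $(R_\mu)$ holds.
\end{proof}

Call a matrix function $X$ \emph{realizable} if there is a finite network with finitely many composite impulses, a set of source agents and an output agent, with the following property. For every $v\in\R^n$, if all agents vanish before time $0$, the sources start at $v$ and the other agents start at $0$, then the output agent follows $X(t)v$. The limit of the powers of \eqref{gd} is the composite impulse
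\[
E_{ij}:\qquad x^i(t)=\rho x^j(t-d),\quad x^j(t)=\rho x^i(t-d).
\]
These impulses allow us to feed the output back to all the sources, at a cost that does not depend on their number.

\begin{lemma}\label{lem-loop}
Fix an integer $k$ with $(k-1)d\ge r$. Let $X$ be realizable, $T>0$ and $\spr X(T)>0$. Then there are composite schedules of period $T+kd$ on a finite network with multipliers whose modulus is arbitrarily close to $\rho^k\spr X(T)$. Apart from the impulses of the realization, they use only compositions of the $E_{ij}$.
\end{lemma}

\begin{proof}
Call the agents of the realization \emph{workers}. Add $k-1$ relay agents and two agents $o,o'$ with zero initial functions. Applying $E_{io}$ and then $E_{oo'}$ resets agent $i$ to zero and keeps $o,o'$ at zero. Let $h=d/J$ with $J$ a large integer. One period is organized as follows.
\begin{itemize}
\item On $(0,T]$, run the realization.
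\item At time $T+d$, apply $E$ to the output agent and the first relay. At time $T+jd$, for $2\le j\le k-1$, apply $E$ to relays $j-1$ and $j$.
\item At each of the times $T+h,T+2h,\dots,T+kd$, reset all workers, after any exchange listed above.
\item At time $T+kd$, after the reset, apply $E$ to the last relay and each source in turn.
\end{itemize}
The states in which $o,o'$ vanish form an invariant subspace. On it, the final state of the workers depends only on their initial state $\varphi$, through a compact operator $\mathcal T_h$. By passing to adjoints, we see that the nonzero eigenvalues of $\mathcal T_h$ are multipliers of the whole schedule.

Let $y(\varphi)$ be the output at time $T$. Let $\iota(v)$ be the state of the workers with zero history, the value $v$ at the sources and zero elsewhere. The sources receive $\rho^ky(\varphi)$ at time $T+kd$. On $[T+h,T+kd)$, the state of each worker is at most $h\|L\|$ times its running supremum, and so is $O(h)\|\varphi\|_r$. This interval has length at least $r$. Hence $\mathcal T_h$ converges in norm to the operator $\varphi\mapsto\iota(\rho^ky(\varphi))$. This operator maps $\iota(v)$ to $\iota(\rho^kX(T)v)$, and persistence gives the result.
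\end{proof}

\begin{theorem}\label{th2}
Let $d>0$ and $0<\rho\le1$. The supremum of the exponents of solutions of \eqref{sys}, over all $N$ and all schedules, equals $\Lambda=\max\{\lambda_R,(\ln\rho)/d\}$. More precisely:
\begin{itemize}
\item[(a)] if $\lambda>\lambda_R$ and $\lambda\ge(\ln\rho)/d$, there is an $M$, independent of $N$ and of the schedule, such that $\max_i\|x^i(t)\|\le Me^{\lambda t}\max_i\|\varphi^i\|_r$ for $t\ge0$;
\item[(b)] for each $\lambda<\Lambda$, some finite network with a schedule of gossip impulses \eqref{gi} and \eqref{gd} has a solution with exponent greater than $\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take a norm from $(R_{\lambda'})$ with $\lambda'<\lambda$. Choose $b>0$ so that $|x^i(t)|_*\le be^{\lambda t}$ for all $i$ and all $t\in[-r,0]$. Impulses preserve this bound, because $\rho e^{-\lambda d}\le1$ and the rows of $U^k+W^k$ sum to one. If the bound holds up to time $t$, with equality for agent $i$ at $t$, then the right derivative of $|x^i|_*$ is at most $\lambda'be^{\lambda t}<\lambda be^{\lambda t}$. So the bound holds for all $t$, and equivalence of norms gives (a).

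(b) First apply $E_{12}$ to two agents at all multiples of $d$, and regard this schedule as $kd$-periodic with $kd\ge r$. Each period multiplies $x^1+x^2$, evaluated at the period boundary, by $\rho^k$. Hence $\rho^k$ is a multiplier, and Lemma \ref{lem-real} gives an exponent at least $(\ln\rho)/d$.

It remains to treat $\lambda<\lambda_R$, where we may assume that $L$ is irreducible. We claim that every member of $\mathcal X$ is a limit of realizable functions, uniformly on bounded intervals. One agent realizes $0$ or $\Phi$. Given realizations of $X$ and $Y$, take one copy of the first, with its impulses from time $\tau$ onward deleted, and $\nu$ disjoint copies of the second. At time $\tau$, after any impulses of these copies, average the first output agent with the other $\nu$ output agents. Its trajectory tends to $X\oplus_\tau Y$ as $\nu\to\infty$. Since grafting is continuous in $X$ and $Y$, the claim follows by induction.

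Fix $k$ as in Lemma \ref{lem-loop}. By the claim and Lemma \ref{lem-graft}, there are a realizable $X$ and $T>0$ with $\rho^k\spr X(T)>e^{\lambda(T+kd)}$. Lemmas \ref{lem-loop} and \ref{lem-real} now give a solution with exponent greater than $\lambda$.
\end{proof}

\begin{remark}
Part (a) does not use the column sums, so it also covers unbalanced directed coupling. Letting $\rho\to0$ and comparing with Theorem \ref{th1} shows that $\lambda_K\le\lambda_R$. For fixed $\rho<1$ and $d\to0^+$, the worst rate tends to $\lambda_R$, which can be much larger than $\lambda_K$ (Example \ref{eg3}). For delay-free agents, both rates equal the spectral abscissa of $A$. The gap thus requires delays in both the continuous dynamics and the impulses.
\end{remark}

Theorem \ref{th2} mixes the two kinds of links. The same threshold governs the usual protocol in which every message is delayed.

\begin{theorem}\label{th3}
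Let $d>0$ and $\rho=1$. Some finite network with a fully delayed schedule has a solution with positive exponent if and only if $\lambda_R>0$. In that case gossip impulses \eqref{gd} suffice, and such a solution also exists for all $\rho<1$ close enough to $1$. If $\lambda_R<0$, all solutions are bounded.
\end{theorem}

\begin{proof}
The necessity of $\lambda_R>0$ and the last statement follow from Theorem \ref{th2}(a). Let $\lambda_R>0$, with $L$ irreducible. We claim that, for each $X\in\mathcal X$ and all large integers $j$, the function $X(\cdot-jd)$ is realizable using only compositions of the impulses $E$. This is trivial for $X=0$. For $X=\Phi$, pass the initial value along a chain of agents at times $d,2d,\dots,jd$. For $X\oplus_\tau Y$, realize $X(\cdot-jd)$ and $Y(\cdot-(j-1)d)$ in disjoint networks. Delete the impulses of the first from time $\tau+jd$ onward, and apply $E$ to the two output agents at that time. This proves the claim.

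Lemma \ref{lem-graft} with $\lambda=0$ gives $X$ and $T$ with $\spr X(T)>1$. Lemma \ref{lem-loop}, applied to $X(\cdot-jd)$ at time $T+jd$, yields a periodic schedule of compositions of the impulses $E$ with a multiplier outside the closed unit disc. Its period map is continuous in $\rho$, so such a multiplier persists for $\rho$ close to $1$. Lemma \ref{lem-real} completes the proof.
\end{proof}

\section{iISS of a Class of Bilinear Networks}\label{Sec4}

We now add bilinear and additive inputs, as in the model of \cite{Zhang}:
\begin{equation}\label{bil}
\left\{\begin{array}{l}
\dot x^i(t)=Lx^i_t+\sum_{l=1}^qw^i_l(t)L_lx^i_t+Cw^i(t),\qquad t\ne t_k,\\[2pt]
x^i(t_k)=\sum_{j=1}^N\big(U^k_{ij}x^j(t_k^-)+\rho W^k_{ij}x^j(t_k-d)\big)+Fw^i(t_k^-).
\end{array}\right.
\end{equation}
The operators $L_l$ have the form \eqref{L}, $C$ and $F$ are constant $n\times q$ matrices, and $w=(w^1,\dots,w^N)$ is piecewise continuous. Following \cite{LLX,Zhang}, network \eqref{bil} is \emph{uniformly iISS} over a class of schedules if there are $\alpha,\gamma\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that, for all schedules in the class, all solutions satisfy
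\[
\alpha(\|x(t)\|)\le\beta(\|\varphi\|_r,t)+\int_0^t\gamma(\|w(s)\|)\dd s+\sum_{t_k\le t}\gamma(\|w(t_k^-)\|),\qquad t\ge0 .
\]

\begin{theorem}\label{th4}
\begin{itemize}
\item[(i)] If $\lambda_K<0$, then for every $N$ network \eqref{bil} is uniformly iISS over all instantaneous schedules. If $\lambda_K>0$, then for every sufficiently large $N$ it fails to be iISS for some schedule of gossip impulses \eqref{gi}.
\item[(ii)] Let $d>0$ and $0<\rho<1$. If $\lambda_R<0$, then for every $N$ network \eqref{bil} is uniformly iISS over all schedules. If $\lambda_R>0$, then for every sufficiently large $N$ it fails to be iISS for some schedule of gossip impulses \eqref{gi} and \eqref{gd}.
\end{itemize}
\end{theorem}

\begin{proof}
If the relevant rate is positive, Theorem \ref{th1}(b) or \ref{th2}(b) gives an unbounded solution with $w=0$. Adding idle agents extends it to every larger network.

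If the rate is negative, part (a) of the same theorem gives $\|x_t\|_r\le Me^{-\varepsilon(t-s)}\|x_s\|_r$ for $w=0$ and $t\ge s$, where $M,\varepsilon>0$ do not depend on the schedule. The input terms in the flow are at most $c\|w(t)\|(1+\|x_t\|_r)$, and those in the jumps are at most $c\|w(t_k^-)\|$. Put $\mathcal E(t)=\int_0^t\|w(s)\|\dd s+\sum_{t_k\le t}\|w(t_k^-)\|$. Variation of constants gives
\[
e^{\varepsilon t}\|x_t\|_r\le M\|\varphi\|_r+Mc\,e^{\varepsilon t}\mathcal E(t)+Mc\int_0^t\|w(s)\|\,e^{\varepsilon s}\|x_s\|_r\dd s .
\]
By Gronwall's inequality, $\|x_t\|_r\le M\big(e^{-\varepsilon t}\|\varphi\|_r+c\,\mathcal E(t)\big)e^{Mc\,\mathcal E(t)}$. Since $\ln(1+ae^b)\le a+b$ for $a,b\ge0$, we obtain
\[
\ln(1+\|x(t)\|)\le Me^{-\varepsilon t}\|\varphi\|_r+2Mc\,\mathcal E(t),
\]
which is the required estimate.
\end{proof}

\begin{remark}
The threshold in (ii) depends on none of $d$, $\rho$ and $g$. When the relevant rate is exactly zero, Theorems \ref{th1} and \ref{th2} exclude an exponential decay rate common to all $N$. They do not decide the iISS of each individual network.
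\end{remark}

\section{Illustrative Examples}\label{Sec5}

\begin{example}\label{eg1}
Consider the agent $\dot x(t)=-x(t-r)$, which is exponentially stable for $0<r<\pi/2$.
\end{example}
Condition $(K_\lambda)$ reads $e^{-\lambda r}\le\lambda$. Hence $\lambda_K>0$ for every $r>0$, and $\lambda_K\to1$ as $r\to0^+$. By Theorem \ref{th1} with $g=1/2$, replacing pairs of states by their means destabilizes some finite network of these agents, however small $r$ is.

\begin{example}\label{eg2}
Consider $\dot x(t)=Ax(t)+A_1x(t-r)$ with
\[
A=\begin{bmatrix}-1/3&1&0\\0&-1/3&1\\0&0&-1/3\end{bmatrix},\qquad
A_1=\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix}.
\]
\end{example}
Here $\det(zI-G(z))=(z+1/3)^3$, so the agent is exponentially stable for every $r>0$. Suppose that $\lambda_K\le0$. Then, for every $\lambda>0$, the two matrices $A\pm e^{-\lambda r}A_1-\lambda I$ generate contraction semigroups in a common norm. Letting $\lambda\to0$ shows that $e^{2(A-A_1)}e^{2(A+A_1)}$ has spectral radius at most one. But its trace is $-13e^{-4/3}<-3$. Hence $\lambda_K>0$. Instantaneous gossip can destabilize these agents, and by Corollary \ref{cor} they have no split functional of nonnegative rate.

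\begin{example}\label{eg3}
Consider $\dot x(t)=-x(t)-b\int_{-1}^0(1+s)x(t+s)\dd s$ with $b>0$.
\end{example}
We have $\re G(\ii\omega)=-1-b(1-\cos\omega)/\omega^2\le-1$. Since $G(\lambda+\ii\omega)\to G(\ii\omega)$ uniformly as $\lambda\to0$, it follows that $\lambda_K<0$ for every $b$. Condition $(R_\lambda)$ reads
\[
b\int_{-1}^0(1+s)e^{\lambda s}\dd s\le1+\lambda .
\]
Thus $\lambda_R$ has the sign of $b-2$ and tends to infinity with $b$. For $b>2$, every network \eqref{bil} is uniformly iISS over instantaneous schedules. Yet, for each $d>0$ and $\rho\in(0,1]$, allowing delayed gossip gives some network an exponentially growing solution.

Repeated reading of a delayed state also matters for a single system.

\begin{example}\label{eg4}
Let $0<\rho_2<1$, $c=8e/\rho_2$ and $a=1+ce$. Consider
\[
\dot x_1=-ax_1,\qquad \dot x_2=-x_2+cx_1(t-1),\qquad x(t_k)=\big(\rho_2x_2(t_k-\tfrac12),\,0\big)^T .
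\]
\end{example}
With $V_1=|x_1|+|x_2|$ and $V_2(\phi)=ce\int_{-1}^0e^s|\phi_1(s)|\dd s$, the flow has a split functional of rate $1$, and the impulses satisfy $V_1(x(t_k))\le\rho_2V_1(x(t_k-\frac12))$. Choose $J$ with $e^{-a/(2J)}\ge\frac12$, place impulses at $2j+i/(2J)$ for $j\ge1$ and $0\le i<J$, and start from $\varphi\equiv(0,1)^T$. The solution is nonnegative. If $x_2\ge m$ on $[2j-\frac12,2j)$, then $x_1\ge\rho_2m/2$ on $[2j,2j+\frac12)$. It follows that $x_2\ge c\rho_2m/(4e)=2m$ on $[2j+\frac32,2j+2)$, so the solution is unbounded.

Consequently, case (a) of the criterion for arbitrary impulse sequences in the preprint \cite{Zhang}, which asks for $\mu>0$ and $\rho_1+\rho_2<1$, needs a further hypothesis. The corresponding result \cite[Theorem 4]{LZ} also restricts the size of $V_2$ and does not cover this example.

\section{Conclusions}\label{Sec6}

For identical linear time-delay agents coupled by doubly stochastic impulses at arbitrary times, the worst growth rate over all finite networks has been computed from the data of one agent. The Krasovskii frequency condition is exact for instantaneous impulses, and the Razumikhin condition is exact once delayed impulses are also allowed. These formulas give sharp iISS thresholds for bilinear agents. Questions left open are the iISS of individual networks at the critical value zero, the smallest network that can be destabilized, and the exact rate under a dwell-time constraint.

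\end{document}
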